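# Adaptive Control of Matched Time-Varying Parameters under White Noise: Entropy Sets the Mean-Square Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous adaptive controller is developed for fully actuated nonlinear systems that are linear in an unknown, bounded, uniformly continuous time-varying parameter. The regressor has polynomial growth, and white noise of intensity $\sigma\ge0$ enters with the input. Performance is measured by the long-run mean-square difference $J$ between the applied input and the known-parameter input. The controller uses no bound, period or model of the parameter. For every positive feedback gain and every adaptation gain $\gamma>0$ with $\gamma\sigma^2\le1$, a Lyapunov-based analysis gives $J\le 2h/\gamma$, where $h$ is the entropy per unit time of the parameter. Hence $J=0$ for every parameter of zero entropy, including every almost periodic one. Conversely, if $\sigma>0$ and the regressor columns are uniformly linearly independent, no causal controller gives $J=0$ throughout a compact shift-invariant class of positive entropy. For a class of finite entropy $h$ and an exciting reference, the least worst-case $J$ is $(2h+o(1))\sigma^2$ as $\sigma\to0$, and the developed controller attains it with $\gamma=\sigma^{-2}$.

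## I. Introduction

A basic question about time-varying parameters is which variations can be compensated exactly by adaptation. Robust update laws and time-varying learning rates give residual errors that depend on the derivatives of the parameter [2]–[4]. Exact results are of two kinds.

Results of the first kind dominate the variation. Patil, Sun, Bhasin and Dixon [1] place a robust integral of the sign of the error (RISE) [5] in the update law, and obtain asymptotic tracking for bounded parameters with two bounded derivatives. RISE designs now give exponential tracking from output feedback [6], and the method in [7] gives asymptotic regulation using additional damping. The gains in these results are sized by bounds on the uncertainty, and the models are free of noise.

Results of the second kind assume a structure for the variation. Examples are a known period [8], finitely many sinusoids [9], and a linear time-varying generator with finitely many unknown constants [11]. Li and Weiss [10] recover the known-frequency performance for linear plants with unknown harmonics and additive noise. The aim that motivates [1], namely exact compensation without periodicity and without worst-case gains, raises the question of how far this second approach can go.

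The difficulty is visible in the scalar system
$$dx=(\theta(t)+u)\,dt+\sigma\,dW. \tag{1}$$
If $\theta$ were known, the input would be $-\theta-\alpha x$. Let $u=-\hat\theta-\alpha x$, with the gradient law $d\hat\theta=\gamma(dx+\alpha x\,dt)$. For $\theta=\sin\Omega t$, the mean-square difference between the two inputs is
$$\frac{\Omega^2}{2(\Omega^2+\gamma^2)}+\frac{\gamma\sigma^2}{2}.$$
A large gain removes the first term but passes the noise to the input. The results below show that both terms can be removed, for any amplitude and frequency. They also show that this is impossible when $\sigma>0$ and $\theta$ is a train of smooth pulses with independent random signs, however small and slow. Thus bounds on $\theta$ and its derivatives do not decide the question.

The deciding quantity is the entropy of the parameter, i.e., the information per unit time needed to describe it. Three results are proved for the system class of [1], with a regressor of polynomial growth and additive noise.

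1. One continuous controller recovers the known-parameter closed loop in long-run mean square, for every parameter of zero entropy. The result is global, allows arbitrarily small gains, and needs no excitation (Theorem 1).
2. With any nonzero noise and a nondegenerate regressor, zero entropy is necessary for every causal controller (Theorem 2 and Corollary 1).
3. With an exciting reference, the least cost of finite entropy $h$ is $(2h+o(1))\sigma^2$. The same design attains it without knowing the statistics of the parameter (Theorem 2 and Corollary 1).

Convergence is in a time-averaged sense, so the pointwise noise-free result of [1] is not subsumed. The controller has finitely many states at each time, but their number grows, as slowly as desired.

Several ideas come from earlier work. Zames [12] proposed complexity as the basis for a theory of adaptation. The role of zero entropy in recovering an uncontrolled signal from noise goes back to Furstenberg [13], and is developed statistically in [14]. The factor $2\sigma^2$ between information and causal estimation error is from [15], [16], and its minimax form is studied in [17]. When the regressor does not depend on the state, the present problem is a filtering problem of that type. The update law combines the Wonham filter [18] with weight sharing [19], and the entropy of a single signal is defined in the spirit of [20]. The lower bounds use a change of measure as in [21], [22] and a counting argument of Katok [23].

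The new difficulties arise because the parameter multiplies functions of the state. Approximation errors can then destabilize the system, and no parameter bound is available to size a dominating term. Moreover, a controller can move the state to reveal the parameter or to hide its effect, so the lower bounds must cover all such strategies.

## II. Dynamic Model

Consider the system
$$dx=\big(Y(x,t)\theta(t)+u\big)\,dt+\sigma\,dW, \tag{2}$$
where $x\in\mathbb R^n$ is the measured state, $u\in\mathbb R^n$ is the input, $W$ is a standard Brownian motion in $\mathbb R^n$, and $\sigma\ge0$. The regressor $Y(x,t)\in\mathbb R^{n\times m}$ is known, and $x(0)$ is deterministic. The model in [1] has $\sigma=0$ and $Y=[\,Y_h\ \ I_n\,]$, where the last $n$ parameters represent a disturbance.

**Assumption 1.** The regressor is Lipschitz on $\mathcal B\times[0,\infty)$ for each ball $\mathcal B$, and $\|Y(x,t)\|\le c_Y(1+\|x\|)^{q_0}$ for some $c_Y>0$ and $q_0\ge1$.

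**Assumption 2.** The parameter $\theta:\mathbb R\to\mathbb R^m$ is bounded and uniformly continuous. Neither its bound nor its modulus of continuity is known.

Logarithms are natural, and $\|f\|_T^2\triangleq\frac1T\int_0^T\|f\|^2dt$.

A *codebook* $(L,\mathcal W,\pi)$ consists of an integer $L\ge1$, a finite set $\mathcal W$ of functions $w:[0,L]\to\mathbb R^m$ called words, and a positive probability vector $\pi$ on $\mathcal W$. Its rate for $\theta$ at accuracy $\varepsilon$ is
$$\limsup_{K\to\infty}\frac1{KL}\sum_{b=0}^{K-1}\min\Big\{\log\frac1{\pi(w)}:\ \sup_{0\le s\le L}\|\theta(bL+s)-w(s)\|\le\varepsilon\Big\}, \tag{3}$$
where $\min\emptyset=\infty$. Let $h_\varepsilon(\theta)$ be the infimum of (3) over all codebooks. The *entropy* of $\theta$ is $h(\theta)\triangleq\sup_{\varepsilon>0}h_\varepsilon(\theta)$.

Lower bounds must concern families of parameters, since a controller can be tailored to any single one. A *class* is a nonempty set $\Theta\subset C(\mathbb R,\mathbb R^m)$ that is compact under locally uniform convergence and satisfies $S\Theta=\Theta$, where $(S\theta)(t)\triangleq\theta(t+1)$. Its members have a common bound $\bar\theta$ and a common modulus of continuity. Let $N(L,\varepsilon)$ be the least number of members needed to approximate all members within $\varepsilon$, uniformly on $[0,L]$. Then
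$$h(\Theta)\triangleq\sup_{\varepsilon>0}\ \limsup_{L\to\infty}\frac1L\log N(L,\varepsilon) \tag{4}$$
is the topological entropy of $S$ on $\Theta$.

A *source* on $\Theta$ is an $S$-invariant ergodic Borel probability measure $\mu$. Let $\mathcal P$ be a finite Borel partition of the set of segments $\theta|_{[0,1]}$. The *$T$-name* of $\theta$ lists the cells containing the segments of $\theta,S\theta,\dots,S^{T-1}\theta$. Two standard results are used [24].

- **Shannon–McMillan–Breiman (SMB) theorem.** If $\mu_T(\theta)$ is the probability of the $T$-name of $\theta$, then $-\frac1T\log\mu_T(\theta)$ converges almost everywhere and in $L^1$ to a constant $h(\mu,\mathcal P)$. The supremum of these constants over $\mathcal P$ is the Kolmogorov–Sinai entropy $h(\mu)$.
- **Variational principle.** With the supremum taken over all sources on $\Theta$,
$$h(\Theta)=\sup_\mu h(\mu). \tag{5}$$

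**Remark 1.** By Lemma 1 in the Appendix, the following parameters have zero entropy:

- all almost periodic parameters, even those with infinitely many frequencies;
- all parameters satisfying Assumption 2 whose variation on $[0,T]$ is $o(T)$;
- all continuous functions of finitely many such signals.

The same holds for continuous outputs of any flow of zero topological entropy on a compact metric space, because these outputs form a class with $h(\Theta)=0$.

## III. Control Design

### A. Control Objective

Let $e\triangleq x-x_d$ be the tracking error.

**Assumption 3.** The reference $x_d$ is continuously differentiable, and $x_d$ and $\dot x_d$ are bounded.

Select any $\alpha>0$. Set $q=1$ if $q_0=1$, and otherwise select any $q>q_0$. The nominal feedback is
$$a(e)\triangleq\alpha(1+\|e\|^2)^{\frac{q-1}2}e=\nabla U(e),\qquad U(e)\triangleq\frac{\alpha}{q+1}(1+\|e\|^2)^{\frac{q+1}2}. \tag{6}$$
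It satisfies $\nabla^2U\succeq\alpha I_n$, and equals $\alpha e$ for a regressor of linear growth. The known-parameter input is $-Y\theta+\dot x_d-a(e)$. The deviation from this input is
$$r\triangleq u+Y\theta-\dot x_d+a(e), \tag{7}$$
so that
$$de=(r-a(e))\,dt+\sigma\,dW. \tag{8}$$
For $q=1$ and $\sigma=0$, $r=\dot e+\alpha e$ is the filtered tracking error of [1]. The objective is to minimize
$$J(\theta)\triangleq\limsup_{T\to\infty}\mathbb E\|r\|_T^2. \tag{9}$$

An *admissible controller* is any progressively measurable functional of the path of $x$ and of a random seed $\omega$ independent of $W$. It may depend on $Y$, $x_d$, $\sigma$ and a given class or source, but not on the particular $\theta$. For each $\theta$, one weak solution of the closed loop on $[0,\infty)$ is fixed. If none exists, then $J(\theta)\triangleq\infty$.

**Remark 2.** Let $e_*$ be the known-parameter error, i.e., the solution of (8) with $r=0$, the same noise and the same initial value. Then
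$$\frac d{dt}\|e-e_*\|^2\le-\alpha\|e-e_*\|^2+\frac1\alpha\|r\|^2,$$
so $\|e-e_*\|_T\le\|r\|_T/\alpha$. Hence $J=0$ implies that the known-parameter trajectory is recovered in long-run mean square. For $\sigma=0$, it implies $\|e\|_T\to0$.

The index $J$ is also an excess quadratic cost. For $q=1$, let $v\triangleq r-\alpha e$ be the drift of $e$. Whenever $\mathbb E\|r\|_T^2<\infty$, Itô's formula gives
$$\mathbb E\Big[\int_0^T(\alpha^2\|e\|^2+\|v\|^2)dt+\alpha\|e(T)\|^2\Big]=\alpha\|e(0)\|^2+n\alpha\sigma^2T+\mathbb E\int_0^T\|r\|^2dt .$$

### B. Control and Update Law Development

The input has the certainty equivalence form
$$u\triangleq-Y(x,t)\hat\theta+\dot x_d-a(e),\qquad \hat\theta(t)\triangleq\sum_ip_i(t)\phi_i(t), \tag{10}$$
where the $\phi_i$ are fixed candidate waveforms and the $p_i$ are adaptive weights.

A word is *rational* if it is continuous and piecewise linear with rational breakpoints and values. There are countably many codebooks with rational words and rational probabilities. List them as $(L_j,\mathcal W_j,\pi_j)$, $j\ge1$, and select activation times $0\le\tau_1<\tau_2<\cdots$ such that $\tau_j$ is a multiple of $L_j$.

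There is one idle candidate $\phi_0\equiv0$, with initial weight $p_0=1$. From time $\tau_j$ onward, codebook $j$ contributes the candidates $i=(j,v,w)$, where $w\in\mathcal W_j$ is the current word and $v\in\mathcal W_j\cup\{0\}$ is the previous word. With $s\triangleq t\bmod L_j$, their waveforms are
$$\phi_{(j,v,w)}(t)\triangleq w(s)+\max\{0,1-s\}\,\big(v(L_j)-w(0)\big). \tag{11}$$
Between integer times, the weights follow the Itô equation
$$dp_i=\gamma\,p_i\,(\phi_i-\hat\theta)^TY^T\big(de+a(e)\,dt\big), \tag{12}$$
where $\gamma>0$ is a constant gain. With $p^-$ denoting the weights just before a reset, the resets are
$$\begin{aligned}
p_{(j,0,w)}&=\tfrac12\pi_j(w)\,p_0^-,\qquad p_0=\tfrac12p_0^- &&\text{at }t=\tau_j,\\
p_{(j,v,w)}&=\pi_j(w)\sum_{v'}p^-_{(j,v',v)},\qquad v\in\mathcal W_j, &&\text{at later multiples of }L_j .
\end{aligned} \tag{13}$$
The remaining weights of codebook $j$ are set to zero at these times. Each reset moves weight to waveforms that start where the old waveforms ended. Therefore the total weight is preserved and $\hat\theta$ does not jump.

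The law (12) is driven by the measured increments of $e$. It can be realized as one causal functional of the path [25], so the controller is admissible. The number of weights can be made to grow arbitrarily slowly by spacing the activation times.

Between resets, (12) gives
$$d\hat\theta=\sum_ip_i\dot\phi_i\,dt+\Gamma Y^T\big(de+a(e)dt\big),\qquad\Gamma\triangleq\gamma\sum_ip_i(\phi_i-\hat\theta)(\phi_i-\hat\theta)^T .$$
This is a gradient law with a learned prediction of $\dot\theta$ and a gain that scales with the disagreement among the candidates.

## IV. Stability Analysis

**Theorem 1.** *Let Assumptions 1–3 hold, let $\alpha>0$ be arbitrary, and let $\gamma>0$ satisfy*
$$\gamma\sigma^2\le1. \tag{14}$$
*For every initial state, the closed loop (2), (10)–(13) has a unique strong solution on $[0,\infty)$, the input is continuous, and*
$$(1-C\varepsilon^2)\,J(\theta)\le\frac2\gamma h_\varepsilon(\theta)+C\varepsilon^2\qquad\text{whenever }0<C\varepsilon^2<1. \tag{15}$$
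*The constant $C$ depends only on $Y$, $x_d$, $\alpha$, $q$ and an upper bound on $\sigma$. In particular, $J(\theta)$ is finite, and*
$$J(\theta)\le\frac2\gamma\,h(\theta). \tag{16}$$

*Proof:* By Lemma 2, the solution exists, the input is continuous, $\mathbb E\int_0^T(\|Y\|^2+\|r\|^2)dt$ is finite for each $T$, and
$$\mathbb E\int_0^T\|Y\|^2dt\le c_1\Big(U(e(0))+T+\mathbb E\int_0^T\|r\|^2dt\Big). \tag{17}$$

Fix $\varepsilon,\eta>0$. By Lemma 1(a), $h_\varepsilon(\theta)$ is finite. Select a codebook $(L,\mathcal W,\pi)$ whose rate is at most $h_\varepsilon(\theta)+\eta$, and for each block select a word that attains the minimum in (3).

Each selected word is within $\varepsilon$ of a block of $\theta$, and hence within $2\varepsilon$ of a rational word. Replace the selected words by distinct rational words in this way. Give them rational probabilities that are at least $\exp(-\eta)$ times the old ones. The result is codebook $j$ of the list for some $j$, and block $b$ of $\theta$ is within $3\varepsilon$ of its new word $w_b$.

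Define an index $i(t)$ as follows. It is idle before $\tau_j$, equals $(j,0,w_b)$ on the block $b$ that starts at $\tau_j$, and equals $(j,w_{b-1},w_b)$ on each later block $b$. Since $\|w_{b-1}(L)-w_b(0)\|\le6\varepsilon$, (11) yields
$$\|\theta(t)-\phi_{i(t)}(t)\|\le9\varepsilon\qquad\text{for }t\ge\tau_j+L. \tag{18}$$

Consider the Lyapunov function candidate
$$V(t)\triangleq-\frac2\gamma\log p_{i(t)}(t)\ge0,$$
which is zero before the first reset. By (13), its jumps on $[0,T]$ sum to at most $2\ell(T)/\gamma$, where
$$\ell(T)\triangleq j\log2+\sum_{0\le b\le T/L}\log\frac1{\pi_j(w_b)},\qquad\limsup_{T\to\infty}\frac{\ell(T)}T\le h_\varepsilon(\theta)+2\eta .$$

Substituting (10) into (7) yields $r=Y(\theta-\hat\theta)$. Let $g\triangleq Y(\phi_{i(t)}-\hat\theta)$, so that $r-g=Y(\theta-\phi_{i(t)})$. Between resets, (8), (12) and Itô's formula give
$$dV=\big(-2g^Tr+\gamma\sigma^2\|g\|^2\big)dt-2\sigma g^TdW .$$
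By (14), the drift is at most
$$-2g^Tr+\|g\|^2=-\|r\|^2+\|Y(\theta-\phi_{i(t)})\|^2. \tag{19}$$
No derivative of $\theta$ appears in (19).

The stochastic integral has zero mean, because the waveforms are bounded on $[0,T]$ and $Y$ is square integrable. Integrating, and using $V\ge0$ and (18), yields
$$\mathbb E\int_0^T\|r\|^2dt\le\frac2\gamma\ell(T)+c+81\varepsilon^2\,\mathbb E\int_0^T\|Y\|^2dt,$$
where the finite constant $c$ accounts for $[0,\tau_j+L]$ and does not depend on $T$.

Substitute (17), collect the terms in $r$, and divide by $T$. Letting $T\to\infty$ and then $\eta\to0$ gives (15) with $C=81c_1$. Letting $\varepsilon\to0$ gives (16). $\blacksquare$

## V. Performance Limits

The regressor is *nondegenerate* if there are a closed ball $\mathcal B$ and $c_0>0$ such that
$$\max_{y\in\mathcal B}\|Y(y,t)v\|\ge c_0\|v\|\qquad\text{for all }t\ge0,\ v\in\mathbb R^m .$$
For a time-invariant regressor, this means that its columns are linearly independent functions. Some such condition is needed, since a parameter that does not affect the dynamics costs nothing.

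Let $Y_d(t)\triangleq Y(x_d(t),t)$. The reference *excites* $\Theta$ if for each $\varepsilon>0$ there are $\delta>0$ and $T_0$ such that
$$\|\theta-\theta'\|_T\ge\varepsilon\ \Longrightarrow\ \|Y_d(\theta-\theta')\|_T\ge\delta \tag{20}$$
for all $\theta,\theta'\in\Theta$ and all integers $T\ge T_0$.

For a ball of constant parameters, (20) is the averaged form of persistent excitation. It holds for every class if $Y_d^TY_d$ is uniformly positive definite. If $Y$ is time-invariant, real-analytic and nondegenerate and $h(\Theta)<\infty$, it holds almost surely after an arbitrarily small random perturbation of any reference (Lemma 6).

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $\mu$ be a source on a class $\Theta$ with $h(\mu)>0$.*

*(a) If $Y$ is nondegenerate and $\sigma>0$, there is $\bar J>0$ such that every admissible controller has $J(\theta)\ge\bar J$ for $\mu$-almost every $\theta$.*

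*(b) If the reference excites $\Theta$ and $0<h_0<h(\mu)$, there is $\sigma_0>0$ such that, for $0<\sigma<\sigma_0$, every admissible controller has $J(\theta)\ge2\sigma^2h_0$ for $\mu$-almost every $\theta$.*

*Proof:* Suppose that some controller has $J(\theta)<\bar J$ on a set of positive outer measure, where $\bar J>0$ is specified subsequently. By countable subadditivity, there are a set $G$ of positive outer measure and an integer $T_1$ such that
$$\mathbb E\|r\|_T^2\le\bar J\qquad\text{for all }\theta\in G\text{ and all integers }T\ge T_1. \tag{21}$$

Let $Q$ be the law of $(\omega,e_*)$ on $[0,T]$. It does not depend on $\theta$. For each $\theta$, regard (7) as a functional $r_\theta$ of the seed and the error path. For $M>2$, and with $c_2$ from Lemma 3, define the event
$$A_\theta\triangleq\Big\{\|r_\theta\|_T^2\le M\bar J,\quad\|e\|_T^2+\frac1T\sum_{k=0}^{T-1}\|e(k)\|^2\le c_2M(\bar J+\sigma^2)\Big\}. \tag{22}$$
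For $\theta\in G$ and large $T$, Lemma 3 gives
$$\log\frac1{Q(A_\theta)}\le\frac M{M-2}\Big(\frac{\bar JT}{2\sigma^2}+\log2\Big). \tag{23}$$
Since $r_\theta-r_{\theta'}=Y(\theta-\theta')$,
$$\|Y(\theta-\theta')\|_T^2\le4M\bar J\qquad\text{on }A_\theta\cap A_{\theta'}. \tag{24}$$

*Part (a).* Fix $0<h_1<h(\mu)$ and take $\varepsilon$ from Lemma 4. Set $M=4$, and take $c_3$ from Lemma 5 with $B=8c_2\sigma^2$. Select $\bar J>0$ so small that
$$\bar J\le\sigma^2,\qquad16\bar J\le c_3,\qquad\kappa\triangleq\frac{2\bar J}{\sigma^2}<\min\Big\{h_1,\frac{c_3}2\Big\}.$$
This choice does not depend on the controller.

For large $T$, Lemma 4 provides $N_T\triangleq\lceil2\exp(\kappa T)\rceil$ members of $G$ at pairwise $\|\cdot\|_T$-distance at least $\varepsilon$. By (23), each of their events has $Q$-probability at least $\exp(-\kappa T)$. By (24) and Lemma 5, each pairwise intersection has $Q$-probability at most $\exp(-c_3T)$. The Bonferroni inequality yields
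$$1\ge N_T\exp(-\kappa T)-N_T^2\exp(-c_3T).$$
The right-hand side tends to $2$, which is a contradiction.

*Part (b).* Set $\bar J=2\sigma^2h_0$. Select $h_1$ and $M$ with $h_0M/(M-2)<h_1<h(\mu)$. Take $\varepsilon$ from Lemma 4 and $\delta$ from (20).

For $\Delta\triangleq\theta-\theta'$, there is a constant $c$ such that
$$\|Y_d\Delta\|\le\|Y\Delta\|+c\|e\|$$
pointwise. This follows from the Lipschitz property of $Y$ when $\|e\|\le1$, and from the boundedness of $Y_d\Delta$ when $\|e\|>1$. Therefore (22) and (24) give $\|Y_d\Delta\|_T\le c'\sigma$ on $A_\theta\cap A_{\theta'}$, where $c'$ depends neither on $\sigma$ nor on the controller.

Let $\sigma<\sigma_0\triangleq\delta/c'$ and let $T$ be large. By (20), the events of two parameters at distance at least $\varepsilon$ are disjoint. Lemma 4 and (23) then yield
$$1\ge\exp\Big(h_1T-\frac M{M-2}(h_0T+\log2)\Big),$$
which fails for large $T$. $\blacksquare$

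Let $J^*(\Theta,\sigma)$ be the infimum of $\sup_{\theta\in\Theta}J(\theta)$ over all admissible controllers.

**Corollary 1.** *Let Assumptions 1 and 3 hold, and let $\Theta$ be a class.*

*(a) If $Y$ is nondegenerate and $\sigma>0$, then*
$$J^*(\Theta,\sigma)=0\quad\Longleftrightarrow\quad h(\Theta)=0 .$$
*When $h(\Theta)=0$, the controller (10)–(13) gives $J=0$ throughout $\Theta$ for every gain satisfying (14).*

*(b) If the reference excites $\Theta$, then*
$$\lim_{\sigma\to0^+}\frac{J^*(\Theta,\sigma)}{2\sigma^2}=h(\Theta),$$
*and the controller (10)–(13) with $\gamma=\sigma^{-2}$ attains this limit.*

*Proof:* Theorem 1 and Lemma 1(b) give $J(\theta)\le2h(\Theta)/\gamma$ on $\Theta$. The lower bounds follow from Theorem 2, applied to the sources provided by (5). $\blacksquare$

**Remark 3.** The optimality also holds source by source. With $\gamma=\sigma^{-2}$, Theorem 1 and Lemma 1(c) give $J(\theta)\le2\sigma^2h(\mu)$ for $\mu$-almost every $\theta$. For finite $h(\mu)$ and an exciting reference, Theorem 2(b) shows that neither knowledge of $\mu$ nor probing can improve the leading term.

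The parameters admitted in [1] have infinite entropy as a family. The same controller is optimal in order for them.

**Corollary 2.** *Let Assumptions 1 and 3 hold with $Y=[\,Y_h\ \ I_n\,]$. Let $\Theta_2$ be the set of parameters with $\|\theta\|\le\bar\theta$, $\|\dot\theta\|\le\zeta_1$ and $\|\ddot\theta\|\le\zeta_2$, for given positive bounds. There are $c,c'>0$ such that, for all sufficiently small $\sigma>0$,*
$$c\,\sigma^{8/5}\le J^*(\Theta_2,\sigma)\le c'\sigma^{8/5}.$$
*The upper bound is attained by (10)–(13) with $\gamma=\sigma^{-2}$.*

*Proof:* The restrictions of $\Theta_2$ to $[0,1]$ have a uniform $\varepsilon$-net whose cardinality has logarithm $O(\varepsilon^{-1/2})$ [26]. Hence $h_\varepsilon(\theta)=O(\varepsilon^{-1/2})$ uniformly on $\Theta_2$, and (15) with $\varepsilon=\sigma^{4/5}$ gives the upper bound.

For the lower bound, let $\tau\triangleq1/\lceil\sigma^{-2/5}\rceil$. Let $\psi:\mathbb R\to\mathbb R^n$ be smooth, nonzero, supported in $(0,1)$, and within the three bounds. For $s\in\{0,1\}^{\mathbb N}$, set the disturbance components of $\theta$ to
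$$\tau^2\sum_{k\ge0}s_k\,\psi(t/\tau-k)$$
and the other components to zero. These parameters lie in $\Theta_2$. If two sequences differ in at least a quarter of their first $T/\tau$ entries, then $\|Y\Delta\|_T^2\ge c_\psi\tau^4$ along every path, where $c_\psi\triangleq\frac14\int\|\psi\|^2$.

Let $\bar J\triangleq\min\{c_\psi\tau^4/17,\ \sigma^2/(10\tau)\}$, which is of order $\sigma^{8/5}$. Suppose that a controller has $J<\bar J$ for every $s$. Then (21) holds on a set of outer measure $g>0$ for fair coin tossing.

By Hoeffding's inequality, the sequences that differ from a given one in fewer than a quarter of the first $T/\tau$ entries have probability at most $\exp(-T/(8\tau))$. The set therefore contains at least $g\exp(T/(8\tau))$ sequences that pairwise differ in at least a quarter of these entries.

With $M=4$, their events (22) are disjoint by (24). By (23), each has $Q$-probability at least $\frac14\exp(-T/(10\tau))$. These probabilities sum to more than one for large $T$, which is a contradiction. $\blacksquare$

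## VI. Conclusion

For fully actuated, linearly parameterized systems with a regressor of polynomial growth, one continuous adaptive controller was shown to compensate every zero-entropy parameter in long-run mean square. Under white noise and with a nondegenerate regressor, no controller does so on a class of positive entropy. With an exciting reference, the least cost of finite entropy $h$ is $(2h+o(1))\sigma^2$.

No transient bound is claimed, and the full list of codebooks is not intended for implementation. The proof of Theorem 1 applies to any shorter list, with $h_\varepsilon$ replaced by the best rate in that list. Sensor noise, unmatched parameters, and the exact small-noise constant for a non-exciting reference are not treated here.

## Appendix

**Lemma 1.** *The following hold for parameters satisfying Assumption 2.*

*(a) $h_\varepsilon(\theta)<\infty$ for every $\varepsilon>0$.*

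*(b) $h(\theta)\le h(\Theta)$ for every member $\theta$ of a class $\Theta$.*

*(c) $h(\theta)\le h(\mu)$ for $\mu$-almost every $\theta$, for every source $\mu$.*

*(d) $h(\theta)=0$ if $\theta$ is Bohr almost periodic, or if its variation on $[0,T]$ is $o(T)$.*

*(e) If $h(\theta_1)=h(\theta_2)=0$ and $F$ is continuous, then $h(F(\theta_1,\theta_2))=0$.*

*Proof:* (a) By the Arzelà–Ascoli theorem, the blocks of any fixed length have a finite $\varepsilon$-net.

(b) Use the approximating members in (4) as words, with equal probabilities.

(c) Take a partition $\mathcal P$ whose cells have uniform diameter at most $\varepsilon$. For each $L$-name of positive probability, use one signal with that name as a word, and assign it the probability of the name. Let $f_L\triangleq-\frac1L\log\mu_L$. By Birkhoff's theorem for $S^L$, the rate (3) is almost everywhere at most the conditional expectation of $f_L$ given the $S^L$-invariant sets.

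By the SMB theorem, these conditional expectations converge in $L^1$ to $h(\mu,\mathcal P)\le h(\mu)$. They therefore converge almost everywhere along a subsequence, and $h_\varepsilon(\theta)\le h(\mu)$ almost everywhere. Let $\varepsilon\to0$ along a sequence.

(d) The translates of an almost periodic function have a finite $\varepsilon$-net in the uniform norm on $\mathbb R$, say of size $N$. Thus $h_\varepsilon(\theta)\le(\log N)/L$ for every $L$.

In the second case, fix $L$. The blocks with variation greater than $\varepsilon/2$ have density zero. Each other block is within $\varepsilon$ of one of $N$ constants, where $N$ does not depend on $L$. Assign probability $1/(2N)$ to each constant, and spread the rest over a finite $\varepsilon$-net of all blocks. The rate is at most $\log(2N)/L$.

(e) Concatenating words and multiplying their probabilities brings two codebooks to a common length without increasing their rates. Apply $F$ to pairs of words, with product probabilities, and merge coinciding words. Since $F$ is uniformly continuous on bounded sets, sufficiently accurate codebooks for $\theta_1$ and $\theta_2$ give any required accuracy for $F(\theta_1,\theta_2)$. The resulting rate is at most the sum of their rates. $\blacksquare$

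**Lemma 2.** *Under Assumptions 1–3, the closed loop (2), (10)–(13) has a unique strong solution on $[0,\infty)$ with a continuous input. The weights form a probability vector, and positive weights remain positive between resets. Moreover, $\mathbb E\int_0^T(\|Y\|^2+\|r\|^2)dt<\infty$, and (17) holds with $c_1$ depending only on $Y$, $x_d$, $\alpha$, $q$ and an upper bound on $\sigma$.*

*Proof:* On each unit interval, $(e,p)$ satisfies a finite-dimensional Itô equation with locally Lipschitz coefficients. A unique solution therefore exists up to an explosion time.

By (12), each $p_i$ satisfies a homogeneous linear equation, and so does $1-\sum_ip_i$. The claims about the weights follow. The input is continuous because $\hat\theta$ does not jump at the resets.

Let $\rho\triangleq1+\|e\|^2$. Then
$$\|a\|^2=\alpha^2(\rho^q-\rho^{q-1}),\qquad\operatorname{tr}\nabla^2U\le\alpha(n+q-1)\rho^{\frac{q-1}2},\qquad\|Y\|^2\le c\rho^{q_0}.$$
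By (8) and Young's inequality, the drift of $U(e)$ satisfies
$$a^Tr-\|a\|^2+\frac{\sigma^2}2\operatorname{tr}\nabla^2U\le\frac12\|r\|^2-\frac{\alpha^2}4\rho^q+c', \tag{25}$$
where $c$ and $c'$ have the dependence stated for $c_1$.

Only finitely many waveforms are active on $[0,T]$. Hence $\|r\|^2\le B_T\rho^{q_0}$ on this interval, for a deterministic constant $B_T$. Either $q>q_0$, or $q=q_0=1$ and $\rho$ is a multiple of $U$. In both cases, the right-hand side of (25) is at most $B_T'U-\alpha^2\rho^q/8$ for a constant $B_T'$.

Localization and Gronwall's inequality now exclude explosion and give $\mathbb E\int_0^T\rho^qdt<\infty$. The stochastic integral in $dU$ thus has zero mean. Integrating (25), and using $U\ge0$ and $\|Y\|^2\le c\rho^q$, yields (17). $\blacksquare$

**Lemma 3.** *There is a constant $c_2$, depending only on $\alpha$ and $n$, with the following property. Let $\sigma,\bar J>0$ and $M>2$, and let $T\ge\|e(0)\|^2/\sigma^2$ be a positive integer. If an admissible controller gives $\mathbb E\|r\|_T^2\le\bar J$ for the parameter $\theta$, then the event (22) satisfies (23).*

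*Proof:* Let $P$ be the closed-loop law of $(\omega,e)$ on $[0,T]$. Since $e^Ta(e)\ge\alpha\|e\|^2$, Itô's formula, localization and Fatou's lemma give
$$\mathbb E\|e(t)\|^2\le\exp(-\alpha t)\|e(0)\|^2+\int_0^t\exp(-\alpha(t-s))\Big(\frac{\mathbb E\|r(s)\|^2}\alpha+n\sigma^2\Big)ds .$$
Integrate this bound over $[0,T]$, and also sum it over the integers below $T$. The second quantity in (22) then has mean at most $c_2(\bar J+\sigma^2)$. Markov's inequality yields $P(A_\theta)\ge1-2/M$.

Let $Z(t)\triangleq\int_0^tr\,ds+\sigma W(t)$. Since $a$ is monotone and locally Lipschitz, the equation
$$e(t)=e(0)-\int_0^ta(e)\,ds+Z(t)$$
determines $e$ as a fixed measurable function of $Z$. The same function maps $\sigma W$ to $e_*$.

The law of a Brownian motion plus an adapted drift has relative entropy, with respect to Wiener measure, at most half the expected energy of the drift. This is a consequence of Girsanov's theorem [27]. Applying it conditionally on $\omega$, and using the data processing inequality, gives
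$$D(P\,\|\,Q)\le\frac1{2\sigma^2}\mathbb E\int_0^T\|r\|^2dt\le\frac{\bar JT}{2\sigma^2}.$$
Finally, $P(A)\log(1/Q(A))\le D(P\,\|\,Q)+\log2$ for every event $A$, which yields (23). $\blacksquare$

**Lemma 4** (cf. [23])**.** *Let $\mu$ be a source and let $0<h_1<h(\mu)$. There is $\varepsilon>0$ such that every set $G$ of positive outer measure contains, for all large integers $T$, at least $\exp(h_1T)$ signals at pairwise $\|\cdot\|_T$-distance at least $\varepsilon$.*

*Proof:* Take a partition $\mathcal P$ with $s$ cells and $h_2\triangleq h(\mu,\mathcal P)>h_1$. For $\eta<1/10$, at most $\exp(\beta T)$ names differ from a given $T$-name in at most $5\eta T$ places. Here $\beta\triangleq H(5\eta)+5\eta\log s$, and $H$ is the binary entropy function. Fix $\eta>0$ with $h_2-\eta-\beta>h_1$.

By inner regularity, the cells contain compact subsets whose union $K$ has probability greater than $1-\eta$. These subsets are at mutual $L^2[0,1]$-distance at least some $d>0$. Set $\varepsilon\triangleq d\sqrt\eta$.

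Let $F_N$ be the set of signals with the following two properties for all integers $T\ge N$:

- $\mu_T(\theta)\le\exp(-(h_2-\eta)T)$;
- at most $2\eta T$ of the first $T$ segments lie outside $K$.

By the SMB and Birkhoff theorems, $\mu(F_N)\to1$. Hence $G\cap F_N$ has outer measure $g>0$ for some $N$.

For $T\ge N$, take a maximal $\varepsilon$-separated subset of $G\cap F_N$, and let $N_T$ be its size. Two members of $F_N$ at distance less than $\varepsilon$ have fewer than $\eta T$ segments at $L^2$-distance $d$ or more. Their names therefore differ in at most $5\eta T$ places.

Thus at most $N_T\exp(\beta T)$ names occur in $G\cap F_N$, and each has probability at most $\exp(-(h_2-\eta)T)$. It follows that $N_T\ge g\exp((h_2-\eta-\beta)T)$, which exceeds $\exp(h_1T)$ for large $T$. $\blacksquare$

The last two lemmas use the following observation. Let $\Delta$ be a difference of two members of $\Theta$ with $\|\Delta\|_T\ge\varepsilon$. Since $\|\Delta\|\le2\bar\theta$, at least $3\varepsilon^2T/(16\bar\theta^2)$ of the first $T$ unit intervals contain a point where $\|\Delta\|\ge\varepsilon/2$. Keep the largest residue class modulo $3$ and discard the index $0$. For $T$ large, depending only on $\varepsilon$ and $\bar\theta$, this gives a set $\mathcal K\subset\{1,\dots,T-1\}$ with gaps at least $3$ and times $t_k\in[k,k+1]$ such that
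$$|\mathcal K|\ge\nu T,\qquad\|\Delta(t_k)\|\ge\frac\varepsilon2\ \ (k\in\mathcal K),\qquad\nu\triangleq\frac{\varepsilon^2}{20\bar\theta^2}. \tag{26}$$

**Lemma 5.** *Let Assumptions 1 and 3 hold, let $Y$ be nondegenerate, let $\Theta$ be a class, and let $\sigma,\varepsilon,B>0$. There is $c_3>0$ such that, for all large integers $T$ and all differences $\Delta$ of members of $\Theta$ with $\|\Delta\|_T\ge\varepsilon$,*
$$Q\Big(\|Y\Delta\|_T^2\le c_3,\ \ \sum_{k=0}^{T-1}\|e(k)\|^2\le BT\Big)\le\exp(-c_3T).$$

*Proof:* For $k\in\mathcal K$, select $y_k\in\mathcal B$ with $\|Y(y_k,t_k)\Delta(t_k)\|\ge c_0\varepsilon/2$, and let $z_k\triangleq y_k-x_d(t_k)$. Let $E_k$ be the event that $\|e(t)-z_k\|\le d$ throughout $[k,k+1]$.

By uniform continuity, $d\in(0,1/2)$ can be fixed, independently of $k$ and $\Delta$, so that $E_k$ implies $\|Y\Delta\|\ge c_0\varepsilon/4$ at all times in $[k,k+1]$ within $d$ of $t_k$. Thus $E_k$ implies
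$$\int_k^{k+1}\|Y\Delta\|^2dt\ge c_4\triangleq\frac{d\,c_0^2\varepsilon^2}{16}.$$

Let $I_k$ be the indicator of $\|e(k-1)\|^2\le2B/\nu$. When $I_k=1$, consider the path that moves linearly from $e(k-1)$ to $z_k$ during $[k-1,k]$ and then stays at $z_k$. Its velocity, and the drift $a$ in the tube of radius $d$ around it, have bounds independent of $k$ and $\Delta$.

Brownian motion stays in a ball for two time units with positive probability. By Girsanov's theorem, there is therefore a uniform $\beta>0$ such that $Q(E_k\mid\mathcal F_{k-1})\ge\beta I_k$, where $\mathcal F_t$ is the filtration of the path. Consequently,
$$\mathbb E_Q\big[\exp(-\mathbf 1_{E_k})\mid\mathcal F_{k-1}\big]\le\exp(-\beta I_k/2).$$
Since the gaps in $\mathcal K$ are at least $3$, successive conditioning yields
$$\mathbb E_Q\exp\Big(\sum_{k\in\mathcal K}\big(\tfrac\beta2I_k-\mathbf 1_{E_k}\big)\Big)\le1 .$$

On the event in the lemma, $\sum_kI_k\ge\nu T/2$ and $\sum_k\mathbf 1_{E_k}\le c_3T/c_4$. By Markov's inequality, its probability is at most $\exp(-\beta\nu T/4+c_3T/c_4)$. This is at most $\exp(-c_3T)$ for sufficiently small $c_3$. $\blacksquare$

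**Lemma 6.** *Let $Y=Y(x)$ be real-analytic with linearly independent columns, let $\Theta$ be a class with $h(\Theta)<\infty$, and let $x_d^0$ satisfy Assumption 3. Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and supported in $(-1,2)$. Let $\xi_k$ be independent and uniform on a ball of any positive radius about the origin. Then, almost surely, the reference*
$$x_d(t)\triangleq x_d^0(t)+\sum_{k\ge0}\xi_k\,\chi(t-k)$$
*excites $\Theta$.*

*Proof:* All these references have a common Lipschitz constant and lie in one closed ball $\mathcal B$, on which $\|Y\|\le\bar Y$. For $v\ne0$, the zero set of the analytic function $Y(\cdot)v$ has Lebesgue measure zero. By compactness of the unit sphere,
$$\lambda(\eta)\triangleq\sup_{\|v\|=1}\operatorname{vol}\{y\in\mathcal B:\|Y(y)v\|\le\eta\}\to0\qquad\text{as }\eta\to0 .$$

Fix $\varepsilon>0$ and a difference $\Delta$ with $\|\Delta\|_T\ge\varepsilon$, and take $\mathcal K$ from (26). The points $x_d(t_k)$, $k\in\mathcal K$, are independent and have densities bounded by a common constant $c$. For small $\eta$, the probability that $\|Y_d(t_k)\Delta(t_k)\|\le\eta$ for at least half of these indices is therefore at most
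$$2^T\big(c\,\lambda(2\eta/\varepsilon)\big)^{\nu T/2}.$$
Fix $\eta$ so that this is at most $\exp(-(2h(\Theta)+3)T)$. Outside this event, equicontinuity of the functions $Y_d\Delta$ gives $\|Y_d\Delta\|_T\ge2\delta$, where $\delta>0$ is independent of $\Delta$, $T$ and the realization.

Let $\delta'\triangleq\min\{\varepsilon/2,\ \delta/(2\bar Y)\}$. For large $T$, (4) provides a uniform $\delta'$-net of $\Theta$ on $[0,T]$ with at most $\exp((h(\Theta)+1)T)$ members. By a union bound and the Borel–Cantelli lemma, the following holds almost surely for all large $T$: every pair of net members at distance at least $\varepsilon$ satisfies $\|Y_d\Delta\|_T\ge2\delta$.

Approximation by net members then shows that
$$\|\theta-\theta'\|_T\ge2\varepsilon\ \Longrightarrow\ \|Y_d(\theta-\theta')\|_T\ge\delta$$
for all $\theta,\theta'\in\Theta$. Letting $\varepsilon\to0$ along a sequence proves (20). $\blacksquare$
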